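# The Width of Fixed Universal Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal transformer is a fixed attention network that reproduces every transformer in a class once it is given the right input embedding. For targets with $H\ge2$ heads, $L$ layers, token dimension $D$ and head dimension $d$, Liu, Andoni and Hsu (2026) constructed one with embedding dimension $O(H^L(D+d))$. We reduce this to $O(LHd(Hd+D))$ by embedding each token affinely as two vectors and using polynomially many heads. The network remains attention-only, with $\{0,1\}$ weights and depth $L$, and the simulation is exact at every context length. With one vector per token, we prove that dimension $H^LD$ is necessary, whatever the depth and number of heads of the network. This answers their question about lower bounds without attention matching. Finally, we give smaller constructions in their original model. For the usual head sizes, we determine exactly the least dimension that suffices there for almost every target.

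## 1 Introduction

We study how wide a *universal transformer* has to be. In this model, due to Liu, Andoni and Hsu [1], the attention and output weights are fixed once, and a target transformer is described entirely by the input embedding. The model was motivated in part by the finding of Zhong and Andreas [2] that frozen random transformers learn algorithmic tasks through their embedding and unembedding layers.

The main theorem of [1] gives, for $H\ge2$, a sparse universal transformer of embedding dimension
$$N:=H^LD+2dS,\qquad S:=H+H^2+\dots+H^L.$$
Its embedding stores a product of target matrices for every path through the heads, so it is exponentially larger than the target. The accompanying lower bound is $H^{L/2}$, and it applies only to simulators that reproduce the target's attention matrices. Lower bounds for other kinds of simulation are left open there.

We show that the exponential cost is unavoidable when each token becomes one vector, and that it disappears when each token becomes two.

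**Our contributions.** All results concern exact simulation of softmax attention-only transformers over the reals.

- **Universal transformers of polynomial size.** Attention between two copies of a token can multiply a hidden value by a number stored in the embedding. Products along paths then need not be stored.

  **Theorem 1.1** (Informal version of Theorem 3.1). *With two embedded vectors per token, a fixed looped transformer with $\{0,1\}$ weights, depth $L$, polynomially many heads and embedding dimension $O(LHd(Hd+D))$ simulates every target.*

  When $D=Hd$, the dimension is $3LD^2+3D+1$, while the target has $4LD^2$ weights. For $H=L=12$ and $d=64$, this is about $2.1\times10^7$, against $N\approx8.1\times10^{15}$.

- **An unconditional lower bound.** More heads or more layers alone cannot give such a saving.

  **Theorem 1.2** (Informal version of Theorem 4.1). *With one affinely embedded vector per token, every universal attention-only transformer has embedding dimension at least $H^LD$.*

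- **The optimal dimension in the original model.** We keep the architecture and the linear embedding of [1], shrink the construction, and prove a matching bound.

  **Theorem 1.3** (Informal version of Theorems 3.2 and 4.2). *If $d\mid D$ and $D\mid Hd$, the least embedding dimension that suffices for almost every target is exactly $N-d^2S/D$.*

  The hypothesis covers both $D=d$ and $D=Hd$. For simulating *every* target, we obtain the exact optimum when $D=d=1$. In the two regimes just named, we obtain it up to factors $1+1/H$ and $1+2/H^2$ respectively, for $H\ge2$.

### 1.1 Related work

**Universality in computation.** Valiant's universal circuits [3] have logarithmic overhead, which suggests asking for polynomial overhead for transformers. Other programmable transformers receive their program in the input sequence. They use feed-forward layers [4], use average-hard attention to simulate a single encoder layer [5], or give approximate guarantees [6, 7]. The closest work to ours is [1]. Theorem 3.2 builds on its tree-shaped embedding, and the expansion into paths goes back to [8].

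**Identifiability.** Fefferman [9] recovered sigmoid networks from their complex singularities. Identifiability is known for one multi-head attention layer [10, 11], for deep single-head stacks [12], and for LLaMA-style decoders [13]. Kim and Kim [11] use meromorphic continuation on three-token inputs, and Konda [13] treats exponentials of scores as independent coordinates. Our Lemma D.1 is a statement of this kind and uses related ideas. We prove it in full because we must compare a deep multi-head target with a much wider network. Theorem 4.1 does not identify the simulator's heads at all.

**Algebraic lower bounds.** Measuring the dimension, over a small field, of the products of generic coefficients is an idea of Shoup and Smolensky [14]. We apply it to softmax networks by means of Ax's theorem on exponentials [15].

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Tokens are row vectors, and softmax acts on each row. Our $D$ is called $d_{\rm in}$ in [1].

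### 2.1 Standard transformer

A *target* $T\in\mathrm{TF}_{H,L,D,d}$ has weights $W_Q^{l,h},W_K^{l,h},W_V^{l,h}\in\mathbb R^{D\times d}$ and $W_O^{l,h}\in\mathbb R^{d\times D}$, for $l\in[L]$ and $h\in[H]$. Put
$$B^{l,h}=W_Q^{l,h}(W_K^{l,h})^\top,\qquad M^{l,h}=W_V^{l,h}W_O^{l,h}.$$
On input $X^0=X\in\mathbb R^{n\times D}$, the target computes
$$A^{l,h}=\operatorname{softmax}\big(X^{l-1}B^{l,h}(X^{l-1})^\top\big),\qquad X^l=\sum_hA^{l,h}X^{l-1}M^{l,h},$$
and returns $T(X)=X^L$. For a path $p\in[H]^l$, let $M_p=M^{1,p_1}\cdots M^{l,p_l}$. The empty product is the identity.

### 2.2 Universal transformer

**Simulators.** A *simulator* of shape $(H',L',d')$ and embedding dimension $m$ has matrices $R_Q^{l,h},R_K^{l,h}\in\mathbb R^{m\times d'}$ and $R_V^{l,h}\in\mathbb R^{m\times m}$, for $l\in[L']$ and $h\in[H']$, and an unembedding $U\in\mathbb R^{m\times D}$. From an embedded input $\tilde X^0$ it computes
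$$\tilde X^l=\sum_h\operatorname{softmax}\big((\tilde X^{l-1}R_Q^{l,h})(\tilde X^{l-1}R_K^{l,h})^\top\big)\tilde X^{l-1}R_V^{l,h},$$
and returns $\tilde X^{L'}U$. We write $R_p=R_V^{1,p_1}\cdots R_V^{l,p_l}$.

A simulator is *looped* if its matrices do not depend on $l$. It is *sparse* if each matrix has entries in $\{0,1\}$ and at most $m$ ones. A *residual connection* adds $\tilde X^{l-1}$ to $\tilde X^l$; we allow these only in Theorem 4.1.

**Embeddings.** An embedding replaces each input token $x$ as follows.

- A *linear* embedding gives one row $xE$, with $E\in\mathbb R^{D\times m}$.
- An *affine* embedding gives one row $xE+\beta$.
- A *paired* embedding gives two rows $xE_\tau+\beta_\tau$, for $\tau=\pm1$.

On one-hot inputs, a paired embedding is simply two lookup tables.

**Definition 2.1.** A simulator with a given embedding *simulates $T$ at length $n$* if, for all $X\in\mathbb R^{n\times D}$ and $i\in[n]$, each output row coming from token $i$ equals row $i$ of $T(X)$. It *simulates $T$* if one embedding works for all $n$. It is *universal* if it simulates every target, and *almost universal* if the exceptions form a Lebesgue-null set of weights.

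The model of [1] is the case of shape $(H,L,d)$ with linear embeddings.

## 3 Constructing universal transformers

### 3.1 Sparse universal transformer of polynomial size

**Theorem 3.1** (Paired universal transformer). *Let $v=Hd$ and $r=v+\max\{2v,D\}$. There is a sparse looped simulator of shape $(rv+2,\,L,\,d+1)$ and embedding dimension*
$$m=r(Lv+1)+1$$
*that is universal for $\mathrm{TF}_{H,L,D,d}$ under paired embeddings.*

**Proof sketch.** Suppose a score is the sum of a target score and a term that depends only on which copies are involved. The attention matrix is then $A\otimes P$, where $A$ is the target's attention matrix and $P$ is a $2\times2$ stochastic matrix. If the two copies hold $y$ and $-y$, the head returns $\tanh(\phi)Ay$, where $\phi$ is read from the embedding. One head therefore applies the target's attention and one programmable coefficient at the same time. We use a head for each coefficient of a layer. Two further heads move the next layer's coefficients into place. Appendix A gives the proof.

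**Masks and precision.** The proof also covers masked attention, provided both copies of token $i$ see both copies of token $j$ exactly when $i$ sees $j$. The embedding contains values of $\operatorname{artanh}$, so exactness refers to real arithmetic.

### 3.2 Smaller sparse universal transformers in the original model

For $d\le D$, define
$$D':=\min\{D,Hd\},\qquad \underline m:=N-\frac{d^2}{D'}S.$$

**Theorem 3.2** (Shared keys). *In each of the following cases there is a sparse simulator of shape $(H,L,d)$ with the stated property under linear embeddings.*

1. *If $d\ge D$, it is universal with $m=H^LD+(1+1/H)DS$.*
2. *If $d\mid D$ and $D\mid Hd$, it is almost universal with $m=\underline m$. The exceptions lie in the zero set of a nonzero polynomial.*
3. *If $D=d=1$, it is universal with $m=\underline m=H^L+S$.*

For example, when $H=2$ and $D=d$, we have $N=(5\cdot2^L-4)d$. Part 1 gives $(4\cdot2^L-3)d$, and part 2 gives $(3\cdot2^L-2)d$.

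**Proof sketch.** A head is unchanged when $(W_Q,W_K)$ is replaced by $(W_QG^{-\top},W_KG)$. We choose the matrices $G$ so that some keys are sums of columns that the embedding already stores. See Appendix B.

## 4 Optimality

Our first lower bound makes no assumption about how the simulation works. It even allows the queries and keys to depend on the target.

**Theorem 4.1** (Lower bound for all shapes). *Fix $n\ge2$. Fix the value matrices and the unembedding of a simulator of any shape, with or without residual connections. For almost every $T\in\mathrm{TF}_{H,L,D,d}$, the following holds. If some affine embedding and some query and key matrices simulate $T$ at length $n$, then*
$$m\ge H^LD.$$
*If the unembedding may also depend on $T$, then $m\ge H^{L/2}$.*

**Proof sketch.** On inputs with two distinct tokens, every attention weight is a sigmoid of a function that vanishes at the zero input. By Ax's theorem, the attention weights of both networks are rational functions, with rational coefficients, of a common set of independent variables. Comparing coefficients shows that every column of every $M_p$ is a combination of columns of $E$. The coefficients lie in the countable field generated by the fixed weights. For almost every target, these $H^LD$ columns are independent over that field. See Appendix C.

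Paired embeddings escape this argument because the two copies of a token differ even at the zero input.

For the original model, we can also account for the queries and keys.

**Theorem 4.2** (Sharp lower bound). *Let $d\le D$ and $n\ge3$, and fix a simulator of shape $(H,L,d)$. For almost every target $T$, if some linear embedding simulates $T$ at length $n$, then $m\ge\underline m$. If the unembedding may also depend on $T$, then $m\ge\underline m-H^LD\ge dS$.*

The proof is in Appendix D.

**Corollary 4.3.** *Consider simulators of shape $(H,L,d)$ with linear embeddings, where $d\le D$. If $d\mid D$ and $D\mid Hd$, the least dimension of an almost universal simulator is $\underline m$. The least dimension $m^*$ of a universal simulator always satisfies $N/2\le\underline m\le m^*\le N$. Moreover:*

- *$m^*=\underline m$ if $D=d=1$;*
- *$m^*\le(1+1/H)\underline m$ if $D=d$;*
- *$m^*\le(1+2/H^2)\underline m$ if $D=Hd$ and $H\ge2$.*

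*Proof.* Combine Theorems 3.2 and 4.2 with the inequality $\underline m\ge H^LD+dS$ and the bound $m^*\le N$ of [1]. (For $H=1$, that bound is in [1, Appendix C].) In the last case, $N-\underline m=dS/H\le2H^{L-1}d$ and $\underline m\ge H^{L+1}d$. ∎

**Rational targets.** The lower bounds do not require targets with transcendental weights. For a fixed simulator and length, the set of simulated targets is first-order definable in the real exponential field, which is o-minimal [16]. A definable set with empty interior is nowhere dense [17, Chapter 4]. A simulator below our bounds therefore fails on a dense open set of targets, and this set contains targets with rational weights.

## 5 Conclusion and future work

With two vectors per token, a fixed attention-only transformer can be exactly universal at polynomial size. With one affinely embedded vector, it needs width $H^LD$ at any depth.

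Several questions remain. In the original model, we have not determined in general whether the exceptional targets force $m^*>\underline m$. Our polynomial construction uses designed weights and many heads, and we do not know whether random weights or $O(H)$ heads suffice. Our lower bounds do not cover approximate simulation, positional encodings or feed-forward layers.

## References

[1] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[2] Z. Zhong, J. Andreas. Algorithmic capabilities of random transformers. NeurIPS, 2024.

[3] L. Valiant. Universal circuits (preliminary report). STOC, 1976.

[4] A. Giannou et al. Looped transformers as programmable computers. ICML, 2023.

[5] D. Dutta et al. On the existence of universal simulators of attention. arXiv:2506.18739, 2025.

[6] J. Y.-C. Hu et al. In-context algorithm emulation in fixed-weight transformers. Preprint, 2025.

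[7] A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

[8] N. Elhage et al. A mathematical framework for transformer circuits. Transformer Circuits Thread, 2021.

[9] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[10] V.-H. Tran et al. Equivariant neural functional networks for transformers. arXiv:2410.04209, 2024.

[11] S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

[12] P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.

[13] P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

[14] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. FOCS, 1991.

[15] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 252–268, 1971.

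[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

[17] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

## Appendix A. Proof of Theorem 3.1 (paired universal transformer)

Index the embedded rows by $(i,\tau)\in[n]\times\{\pm1\}$.

**Lemma A.1** (Paired attention). *Suppose row $(i,\tau)$ gives row $(j,\tau')$ the score $\ell_{ij}+\phi_\tau\tau'$, and row $(j,\tau')$ has value $y'_j+\tau'y_j$. With $A=\operatorname{softmax}(\ell)$, the output in row $(i,\tau)$ is*
$$(Ay')_i+\tanh(\phi_\tau)(Ay)_i.$$

*Proof.* The normalizer is $2\cosh(\phi_\tau)\sum_je^{\ell_{ij}}$. So the attention weight is $A_{ij}e^{\phi_\tau\tau'}/(2\cosh\phi_\tau)$. Multiply by the value and sum over $\tau'$ and $j$. ∎

*Proof of Theorem 3.1.*

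**Rewrite the target.** We use $r$ *registers*. The first $\max\{2v,D\}$ are *plain*, and the last $v$ are *signed*. The signed registers form $H$ consecutive groups of size $d$, and $h(a)$ denotes the group of register $a$.

For $\rho\ge1$, define $C_l\in\mathbb R^{D\times r}$ by $C_L=[I_D,0]$ and, for $0\le l<L$,
$$C_l=\big[W_Q^{l+1,1},W_K^{l+1,1},\dots,W_Q^{l+1,H},W_K^{l+1,H},0\ \big|\ \rho^{L-l}W_V^{l+1,1},\dots,\rho^{L-l}W_V^{l+1,H}\big].$$
The bar separates plain from signed registers. Let $Y^l_b\in\mathbb R^n$ be column $b$ of $X^lC_l$.

Stack the $H$ matrices $\rho^{-(L-l+1)}W_O^{l,h}C_l$ to form $\Gamma^l\in\mathbb R^{v\times r}$, with rows indexed by the signed registers. The target's update becomes
$$Y_b^l=\sum_{a\text{ signed}}\Gamma^l_{ab}\,A^{l,h(a)}Y_a^{l-1}.\tag{1}$$
As $\rho\to\infty$, the entries of $C_l$ are $O(\rho^{L-l})$, so those of $\Gamma^l$ are $O(1/\rho)$. Fix $\rho$ so that all $|\Gamma^l_{ab}|<1$.

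**Define the embedding.** Put
$$c=\sqrt{\operatorname{artanh}(1/2)},\qquad\theta^l_{ab}=c^{-1}\operatorname{artanh}\Gamma^l_{ab},$$
with $\theta^l_{ab}=0$ for $l>L$. Let $\chi_b(\tau)=1$ for plain $b$, and $\chi_b(\tau)=\tau$ for signed $b$.

The $m$ coordinates are the $r$ registers, one *sign coordinate*, and $Lvr$ *program coordinates* $(k,a,b)$, with $k\in[L]$, $a$ signed and $b\in[r]$. We will show that after $l$ layers, row $(i,\tau)$ has the following entries.

| Coordinate | Entry |
|---|---|
| register $b$ | $\chi_b(\tau)(Y^l_b)_i$ |
| sign | $c\tau$ |
| program $(k,a,b)$ | $\chi_b(\tau)\theta^{l+k}_{ab}$ |

For $l=0$ and each $\tau$, this row is an affine function of token $i$ that does not depend on $i$ or $n$. We take it as the embedding.

**Define the heads.** There is a head $(a,b)$ for each signed $a$ and each $b\in[r]$.

- Its query reads the $d$ query registers of target head $h(a)$, followed by program coordinate $(1,a,b)$.
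- Its key reads the $d$ key registers of that head, followed by the sign coordinate.
- Its value matrix copies register $a$ to register $b$.

There are also two *carry heads*, whose queries and keys read only the sign coordinate. Both copy the sign coordinate to itself. The first also copies $(k+1,a,b)$ to $(k,a,b)$ for all $k<L$ and all $a,b$. The second does so only for signed $b$.

Finally, $U$ reads the first $D$ registers. All these matrices are sparse and independent of the layer and the target.

**Verify the invariant.** Assume the table holds after $l-1$ layers. In head $(a,b)$, the score of $(i,\tau)$ against $(j,\tau')$ is the score in target head $(l,h(a))$ plus $\chi_b(\tau)c\theta^l_{ab}\tau'$. The value is $\tau'(Y_a^{l-1})_j$. Since $\tanh$ is odd, Lemma A.1 shows that the head writes
$$\chi_b(\tau)\,\Gamma^l_{ab}\,(A^{l,h(a)}Y_a^{l-1})_i$$
to register $b$. Summing over $a$ and using (1) gives the first line of the table.

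A carry head has scores $c^2\tau\tau'$. By Lemma A.1, it preserves a constant column, and it multiplies a column proportional to $\tau$ by $\tanh(c^2)=1/2$. Columns of the first kind are copied once, and those of the second kind twice. The coordinates $(L,a,b)$ receive $0=\theta_{ab}^{l+L}$. This gives the other two lines.

At $l=L$, the first $D$ registers of both copies of token $i$ hold row $i$ of $X^L$. ∎

## Appendix B. Proof of Theorem 3.2 (shared keys)

**A common template.** This is the tree embedding of [1], with the query and key block left unspecified. Given matrices $Z^l\in\mathbb R^{D\times q}$, define
$$C_L=I_D,\qquad C_{l-1}=[Z^l,\ M^{l,1}C_l,\ \dots,\ M^{l,H}C_l].$$
Take $E=C_0$, which has $m=H^LD+qS/H$ columns. Let $R_V^{l,h}$ move the coordinates occupied by $M^{l,h}C_l$ in $C_{l-1}$ to the front, and erase the rest. Let $U$ read the first $D$ coordinates.

Pad each $C_l$ with zero columns to width $m$. Suppose that fixed sparse matrices $R_Q^{l,h},R_K^{l,h}$ satisfy
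$$(C_{l-1}R_Q^{l,h})(C_{l-1}R_K^{l,h})^\top=B^{l,h}.\tag{2}$$
If $\tilde X^{l-1}=X^{l-1}C_{l-1}$, then the attention matrices in layer $l$ agree, and
$$\tilde X^l=\sum_hA^{l,h}X^{l-1}M^{l,h}C_l=X^lC_l.$$
By induction, $\tilde X^LU=T(X)$. It remains to arrange (2).

**Part 1.** Take $Z^l=[B^{l,1},\dots,B^{l,H},I_D]$, so $q=(H+1)D$. Head $h$ reads the query $[B^{l,h},0]$ and the key $[I_D,0]$.

**Part 2.** The integer $\kappa=D/d$ divides $H$. Split each layer into groups of $\kappa$ heads. Let $\Pi^l$ be the first $d$ columns of $M^{l,1}M^{l+1,1}\cdots M^{L,1}$. These columns occur at fixed positions of $C_{l-1}$, outside $Z^l$.

For a group $h_1,\dots,h_\kappa$, solve the square system
$$W_K^{l,h_1}G_1-\sum_{j=2}^{\kappa}W_K^{l,h_j}G_j=\Pi^l\tag{3}$$
for $G_1,\dots,G_\kappa\in\mathbb R^{d\times d}$. We need the system to be nonsingular and every $G_j$ to be invertible. By Cramer's rule, this is the nonvanishing of a polynomial in the weights.

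That polynomial is nonzero. To see this, choose the keys so that the system matrix is $I_D$. In every layer, let head 1 have $W_O=[I_d,0]$, and let its $W_V$ be a stack of $\kappa$ copies of $I_d$. Then every $G_j$ equals $I_d$. We exclude the zero set of the product of these polynomials over all groups and layers.

Store in $Z^l$ all the queries $W_Q^{l,h_j}G_j^{-\top}$, and the keys $W_K^{l,h_j}G_j$ for $j\ge2$. By (3), the remaining key $W_K^{l,h_1}G_1$ is the sum of $\Pi^l$ and the stored keys of its group. A fixed $\{0,1\}$ matrix with $D$ ones reads this sum. Thus (2) holds with $q=2Hd-Hd^2/D$. Since $D'=D$, this gives $m=\underline m$.

**Part 3.** Use the simulator of part 2, in which every key is now the scalar $\Pi^l$. If all $M^{l,h}$ vanish in some layer, then $T=0$ and we take $E=0$. Otherwise, reorder the target's heads so that every $M^{l,1}\ne0$. Then $\Pi^l\ne0$, and we store the queries $B^{l,h}/\Pi^l$. ∎

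## Appendix C. Proof of Theorem 4.1 (lower bound for all shapes)

### C.1 Inputs with two distinct tokens

Fix $n\ge2$. Let the input have $n-1$ rows equal to $x_1$ and one row equal to $x_2$. Put $x=(x_1,x_2)\in\mathbb R^{2D}$ and $\delta=x_1-x_2$.

Every layer preserves this pattern of equal rows. Let $x_1^l,x_2^l$ be the two rows after layer $l$, and let $\delta^l=x_1^l-x_2^l$. For $i=1,2$, define the *gaps* and *attention weights*
$$s_i^{l,h}=x_i^{l-1}B^{l,h}(\delta^{l-1})^\top,\qquad a_i^{l,h}=\sigma(s_i^{l,h}),\qquad\sigma(s)=\frac{(n-1)e^s}{1+(n-1)e^s}.$$
Put $\lambda^{l,h}=a_1^{l,h}-a_2^{l,h}$ and $\lambda_p=\prod_j\lambda^{j,p_j}$. Then
$$x_i^l=\sum_h\big(x_2^{l-1}+a_i^{l,h}\delta^{l-1}\big)M^{l,h},\qquad\delta^l=\delta\sum_{p\in[H]^l}\lambda_pM_p.\tag{4}$$

We use tildes for the same quantities in a simulator with an affine embedding. There $\tilde\delta^0=\delta E$, and
$$\tilde\delta^{L'}=\delta E\Phi,\qquad\Phi=\prod_{l=1}^{L'}\Big(\epsilon_lI+\sum_h\tilde\lambda^{l,h}R_V^{l,h}\Big),$$
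where $\epsilon_l\in\{0,1\}$ records a residual connection.

In either network, every gap is an analytic function of $x$ that vanishes at $x=0$. It is also a real polynomial in $x$ and the attention weights of earlier layers.

### C.2 Algebraic independence

We use the following case of [15, Theorem 3].

**Ax's theorem.** *Let $y_1,\dots,y_\nu$ be real-analytic functions on $\mathbb R^q$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu})\ge\nu+\operatorname{rank}(\partial y_i/\partial x_j).$$

**Lemma C.1** (Independent exponentials). *Consider a target, alone or together with a simulator and an affine embedding. Let $u_1,\dots,u_k$ be a $\mathbb Z$-basis of the additive group generated by all their gaps, and put $t_j=e^{u_j}$. Then every attention weight lies in $\mathbb Q(t)$. The coordinates of $x$ together with $t_1,\dots,t_k$ are algebraically independent over $\mathbb R$.*

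*Proof.* A basis exists because the group is finitely generated and torsion-free. The exponential of each gap is a Laurent monomial in $t$ with coefficient $1$. This proves the first claim. It follows that every gap, and hence every $u_j$, lies in $\mathbb R(x,t)$.

Choose $\alpha\in\mathbb R$ so that the coordinates of $\alpha x$ together with the $u_j$ are linearly independent over $\mathbb Q$. Only countably many $\alpha$ fail, since a nontrivial rational relation determines $\alpha$. All these functions vanish at $0$, so they are also independent modulo constants. Their Jacobian has rank $2D$.

By Ax's theorem, the field $\mathbb R(x,u,e^{\alpha x},t)$ has transcendence degree at least $4D+k$. It is generated by the $4D+k$ elements $x,e^{\alpha x},t$, which are therefore algebraically independent. ∎

Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of the simulator's fixed matrices. It is countable. Call a target *generic* if:

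- **(G1)** its weights are algebraically independent over $\mathbb K$;
- **(G2)** its $2HL$ gaps are linearly independent over $\mathbb Q$.

We use (G1) as follows. If a polynomial over $\mathbb K$ is nonzero for one choice of real weights, then it is nonzero at a generic target. In particular, a matrix of such polynomials has its maximum rank there.

**Lemma C.2** (Generic targets). *Almost every target is generic. For a generic target:*

1. *the coordinates of $x$ together with the $a_i^{l,h}$ are algebraically independent over $\mathbb R$;*
2. *the $H^LD$ columns of the matrices $M_p$, $p\in[H]^L$, are linearly independent over $\mathbb K$.*

*Proof.* Condition (G1) excludes countably many null sets.

For (G2), fix a nontrivial rational combination $f$ of the gaps. It is jointly analytic in $x$ and the weights. If it is not identically zero, the weights for which it vanishes for all $x$ form a null set. There are countably many combinations, so it suffices to rule out $f\equiv0$.

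Suppose $f\equiv0$. Choose a head $(l,h)$ whose coefficients $(c_1,c_2)$ are not both zero, with $l$ maximal. No other term of $f$ depends on $W_Q^{l,h}$, so
$$(c_1x_1^{l-1}+c_2x_2^{l-1})B^{l,h}(\delta^{l-1})^\top\equiv0.$$
Take $B^{l,h}=e_1e_1^\top$. For $j<l$, take $B^{j,1}=M^{j,1}=e_1e_1^\top$, and set the other value matrices to zero. The expression becomes the product of the first coordinates of $c_1x_1^{l-1}+c_2x_2^{l-1}$ and $\delta^{l-1}$.

Write $\delta_1^j$ for the first coordinate of $\delta^j$. For $j<l$, we have $\delta_1^j=\lambda^{j,1}\delta_1^{j-1}$ and $s_1^{j,1}-s_2^{j,1}=(\delta_1^{j-1})^2$. Since $\sigma$ is strictly increasing, the second factor is nonzero whenever $\delta^0_1\ne0$.

If $c_1+c_2=0$, the first factor is a nonzero multiple of the second. Otherwise it equals $c_1+c_2\ne0$ at $x_1=x_2=e_1^\top$. A product of two nonzero analytic functions is nonzero, which is a contradiction.

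For item 1, apply Lemma C.1 to the target alone, with its gaps as the basis, and note that $\mathbb R(e^s)=\mathbb R(\sigma(s))$.

For item 2, the first entry of column $j$ of $M_p$ is a nonzero integer polynomial in the weights. Each of its monomials determines $(p,j)$. Now apply (G1). ∎

### C.3 Comparing coefficients

Suppose a generic target is simulated at length $n$, and take $t$ from Lemma C.1 for the two networks together. Subtracting the two output rows gives $\delta\sum_p\lambda_pM_p=\delta E\Phi U$. The entries of $\delta$ are linearly independent over $\mathbb R(t)$. Hence
$$\sum_{p\in[H]^L}\lambda_pM_p=E\Phi U\tag{5}$$
as an identity of rational functions in the indeterminates $t$.

Let $g\in\mathbb Q[t]$ be the product of the denominators of all attention weights. Then $g\lambda_p\in\mathbb Q[t]$, and $g\Phi$ has entries in $\mathbb K[t]$.

The $\lambda_p$ are distinct monomials in the algebraically independent functions $\lambda^{l,h}$. So the polynomials $g\lambda_p$ are linearly independent. There are therefore linear functionals $\varphi_p$ on $\mathbb R[t]$, each a rational combination of coefficients, such that $\varphi_p(g\lambda_{p'})$ is $1$ for $p'=p$ and $0$ otherwise. Multiplying (5) by $g$ and applying $\varphi_p$ entrywise gives
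$$M_p=E\,\Psi_p\,U,\qquad\Psi_p:=\varphi_p(g\Phi)\in\mathbb K^{m\times m}.$$

If $U$ is fixed, its entries lie in $\mathbb K$. Every column of every $M_p$ then lies in the $\mathbb K$-span of the $m$ columns of $E$. Lemma C.2 gives $m\ge H^LD$.

If $U$ depends on the target, the $H^L$ numbers $(M_p)_{11}$ lie in the $\mathbb K$-span of the $m^2$ products $E_{1i}U_{j1}$. These numbers are independent over $\mathbb K$, by the proof of Lemma C.2. Hence $m^2\ge H^L$. ∎

## Appendix D. Proof of Theorem 4.2 (sharp lower bound)

Throughout, $d\le D$ and $n\ge3$. A simulator of shape $(H,L,d)$ with linear embedding $E$ simulates a generic target at length $n$. We keep the notation of Appendix C.

To apply (G1), we use the *reference weights*
$$W_V^{l,h}=W_K^{l,h}=J,\qquad W_O^{l,h}=J^\top,\qquad W_Q^{l,h}=hJ,\qquad J=\begin{pmatrix}I_d\\0\end{pmatrix}\in\mathbb R^{D\times d}.$$

### D.1 Attention matching is forced

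**Lemma D.1** (Rigidity). *After reordering the simulator's heads within each layer, there are invertible matrices $G^{l,h}\in\mathbb R^{d\times d}$ such that, for all $l,h$ and $p\in[H]^{l-1}$,*
$$ER_pR_Q^{l,h}=M_pW_Q^{l,h}G^{l,h},\qquad ER_pR_K^{l,h}=M_pW_K^{l,h}(G^{l,h})^{-\top}.$$
*Also $ER_pU=M_p$ for all $p\in[H]^L$.*

*Proof.*

**Match the gaps.** In the $(1,1)$ entry of (5), substitute $t_j=e^{z_j}$ with $z\in\mathbb C^k$. Each gap becomes an integer linear form in $z$, and the target's forms are independent by (G2). The poles of $\sigma$ are the numbers $-\ln(n-1)+(2j+1)\pi\mathrm i$, for $j\in\mathbb Z$.

Fix a target gap $s$ and a pole $\zeta$. The left side is $f_1\sigma(s)+f_0$, where $f_0,f_1$ are polynomials in the target's other attention weights. We have $f_1\ne0$ because every $(M_p)_{11}\ne0$. The other target forms take arbitrary values on the hyperplane $\{s=\zeta\}$. So the left side is unbounded near almost every point of this hyperplane.

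The right side is locally bounded off the countably many hyperplanes $\{\tilde s=\zeta'\}$, where $\tilde s$ is a nonzero simulator gap and $\zeta'$ is a pole. One of these must equal $\{s=\zeta\}$. Thus $\tilde s=cs$ and $\zeta'=c\zeta$ for a rational $c$. Since $\ln(n-1)\ne0$, comparing real parts gives $c=1$.

The target has $2HL$ distinct gaps, and the simulator has $2HL$ gaps in all. So the two lists agree up to order.

**Match the heads.** By Lemma C.2, we may treat $x$ and the target's attention weights as indeterminates. Suppose that $\tilde s_i^{j,h}=s_i^{j,h}$ for all $j<l$. The simulator's gaps in layer $l$ are then polynomials in $x$ and the variables of layers below $l$.

A target gap from a layer above $l$ is a nonzero polynomial. By (4), it vanishes when $a_1^{l,h}=a_2^{l,h}$ for all $h$, so it involves a variable of layer $l$. The gaps of earlier layers are already matched. Hence the two networks have the same list of gaps in layer $l$.

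Substitute $a_1^{j,h}=1$ and $a_2^{j,h}=0$ for $j<l$, and put $\Sigma=\sum_{p\in[H]^{l-1}}M_p$. Then $s_i^{l,h}$ becomes $x_iC^h\delta^\top$, where $C^h=\Sigma B^{l,h}\Sigma^\top$. Likewise $\tilde s_i^{l,g}$ becomes $x_i\tilde C^g\delta^\top$ for some matrix $\tilde C^g$. The reference weights and (G1) show that the $C^h$ are distinct and that $C^h_{11}\ne0$.

Suppose $\tilde s_i^{l,g}=s_{i'}^{l,h}$, and write $x_1=x_2+\delta$. The terms bilinear in $(x_2,\delta)$ give $\tilde C^g=C^h$, so $g$ determines $h$. The terms quadratic in $\delta$ give $i=i'$. We can therefore reorder layer $l$ so that its gaps match.

By induction, all attention weights agree. Equation (5) and the independence of the $\lambda_p$ now give $ER_pU=M_p$.

**Match the keys.** Fix $(l,h)$ and drop these superscripts from the query and key matrices. For $p\in[H]^{l-1}$, put
$$\tilde Q_p=ER_pR_Q,\qquad\tilde K_p=ER_pR_K,\qquad\tilde Q=\sum_p\tilde Q_p.$$
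By (4), $x_2^{l-1}$ equals $x_2\Sigma$ plus $\delta$ times a matrix that depends only on the attention weights. The same holds for $\tilde x_2^{l-1}R_Q$, with $\tilde Q$ in place of $\Sigma$.

In the identity $\tilde s_2^{l,h}=s_2^{l,h}$, compare the terms bilinear in $(x_2,\delta)$ and then the coefficients of $\lambda_p$. This gives
$$\tilde Q\tilde K_p^\top=(\Sigma W_Q)(M_pW_K)^\top\qquad\text{for every }p.$$
Both factors on the right have rank $d$, by the reference weights. Since $\tilde Q$ has $d$ columns, $\tilde Q=\Sigma W_QG$ for an invertible $G$. Cancelling $\Sigma W_Q$ gives $\tilde K_p=M_pW_KG^{-\top}$.

**Match the queries.** Put $\Delta_p=\tilde Q_pG^{-1}-M_pW_Q$. These matrices sum to zero, which finishes the proof if $H=1$ or $l=1$.

Assume $H,l\ge2$. Because the keys match, equality of the gaps reads
$$\big(\tilde x_2^{l-1}R_QG^{-1}-x_2^{l-1}W_Q\big)(\delta^{l-1}W_K)^\top=0.$$
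Take the $a_2^{j,g}$ and $\lambda^{j,g}$ as independent variables. The second factor does not involve $a_2^{l-1,g}$. By (4), the coefficient of this variable in the first factor is $\delta\sum_{q\in[H]^{l-2}}\lambda_q\Delta_{qg}$.

Extract this coefficient. Then set the $\lambda$ variables to $1$ along a path $qg'$ and to $0$ elsewhere. We obtain
$$\delta\,\Delta_{qg}(M_{qg'}W_K)^\top\delta^\top=0\qquad\text{for all }\delta,q,g,g'.$$
With $P_j=M_{qj}W_K$, the matrix $\Delta_{qg}$ thus lies in the kernel of the linear map
$$Y\longmapsto\big(YP_j^\top+P_jY^\top\big)_{j=1,2}.$$

By (G1), it suffices to show that this map is injective for one choice of weights. Take the reference weights, but with $W_V^{l-1,2}=J\Lambda$, where $\Lambda=\operatorname{diag}(1,\dots,d)$. Then $P_1=J$ and $P_2=J\Lambda$.

For $Y$ in the kernel, the first equation says that $Y=JY'$ with $Y'$ skew-symmetric. The second says that $Y'\Lambda=\Lambda Y'$. So $Y'$ is diagonal, and hence zero. Therefore every $\Delta_p$ vanishes. ∎

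### D.2 Counting shared columns

For $\gamma\in\mathbb K^{[H]^l}$, write $M(\gamma)=\sum_p\gamma(p)M_p$.

**Lemma D.2** (Row span). *Let $0\le l<L$, and let $\mathcal G\subseteq\mathbb K^{[H]^l}$ be a subspace of dimension $k$. The rows of the matrices $M(\gamma)$, $\gamma\in\mathcal G$, span a space of dimension at least $kD'/H^l$.*

*Proof.* For $l=0$, we have $k\le1$ and the dimension is $kD$.

Let $l\ge1$. Choose a basis $\gamma_1,\dots,\gamma_k$ whose lexicographically first nonzero positions $p^1,\dots,p^k$ are distinct. By (G1), it suffices to find real weights for which the stack of the $M(\gamma_i)$ has the stated rank.

The paths $p^i$ have $f$ different last letters, where $k/H^{l-1}\le f\le H$. Start from the reference weights. Change the $f$ corresponding matrices $W_O^{l,h}$ so that their rows span a space of dimension $\min\{D,fd\}$. Now $M_p=JW_O^{l,p_l}$, so the stack of the $M_{p^i}$ has rank
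$$\min\{D,fd\}\ge(f/H)D'\ge kD'/H^l.$$

Next, multiply each $W_V^{j,h}$ with $j\le l$ by $\varepsilon^{hH^{l-j}}$. This multiplies $M_p$ by $\varepsilon^{\nu(p)}$, where $\nu(p)=\sum_jp_jH^{l-j}$ is strictly increasing in lexicographic order. As $\varepsilon\to0$, the matrix $\varepsilon^{-\nu(p^i)}M(\gamma_i)$ tends to a nonzero multiple of the unscaled $M_{p^i}$. Rank is lower semicontinuous, so every small $\varepsilon>0$ works. ∎

*Proof of Theorem 4.2.*

**Reduce to counting relations.** List the columns of all matrices $W_Q^{l,h}G^{l,h}$ and $W_K^{l,h}(G^{l,h})^{-\top}$ as $z_1,\dots,z_w$, in order of nondecreasing layer $l(j)$. Let $\mathcal V$ be the $\mathbb K$-span of the columns of $E$, so $\dim\mathcal V\le m$. By Lemma D.1, $\mathcal V$ contains the $2dS$ vectors $M_pz_j$, for $j\in[w]$ and $p\in[H]^{l(j)-1}$.

Let $\mathbb F$ be the field generated by $\mathbb K$ and the entries of all $W_V^{l,h}$ and $W_O^{l,h}$. Define a $\mathbb K$-space $\mathcal C$ and an $\mathbb F$-space $\mathcal E$ by
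$$\mathcal C=\Big\{(\gamma_j)_{j\in[w]}:\ \gamma_j\in\mathbb K^{[H]^{l(j)-1}},\ \sum_jM(\gamma_j)z_j\in\mathbb F^D\Big\},$$
$$\mathcal E=\Big\{(\xi_j)_{j\in[w]}:\ \xi_j\in\mathbb F^{1\times D},\ \sum_j\xi_jz_j\in\mathbb F\Big\}.$$

The image of $\mathcal V$ in $\mathbb R^D/\mathbb F^D$ has dimension at least $2dS-\dim\mathcal C$. If $U$ is fixed, then $\mathcal V\cap\mathbb F^D$ also contains the $H^LD$ independent columns of the $M_p$, $p\in[H]^L$. Both bounds in the theorem therefore follow from
$$\dim\mathcal C\le d^2S/D'.\tag{6}$$

**Pass to scalar equations.** Let $\mathcal C_j$ be the space of $j$-th components of those tuples in $\mathcal C$ whose first $j-1$ components vanish. Define $\mathcal E_j$ in the same way, and put $\eta_l=\sum_{j:\,l(j)=l}\dim\mathcal E_j$.

Each of the $D$ rows of a relation in $\mathcal C$ gives an element of $\mathcal E$. So for $\gamma\in\mathcal C_j$, every row of $M(\gamma)$ lies in $\mathcal E_j$. Lemma D.2 gives
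$$\dim\mathcal C=\sum_j\dim\mathcal C_j\le\frac1{D'}\sum_{l=1}^LH^{l-1}\eta_l.\tag{7}$$

**Bound the number of equations.** Fix $l$, and let $\mu=H(L-l+1)$ be the number of heads in layers $l,\dots,L$. The elements of $\mathcal E$ supported on these layers form a space of dimension $\eta_l+\dots+\eta_L$.

They impose that many independent affine equations over $\mathbb F$ on the $2Dd\mu$ entries of the corresponding vectors $z_j$. These entries thus generate a field of transcendence degree at most $2Dd\mu-(\eta_l+\dots+\eta_L)$ over $\mathbb F$.

Adjoining the $d^2\mu$ entries of the corresponding matrices $G$ recovers all $2Dd\mu$ query and key weights of these layers. By (G1), those weights are algebraically independent over $\mathbb F$. Hence
$$\eta_l+\dots+\eta_L\le Hd^2(L-l+1).$$

Put $\omega_1=1$, and $\omega_l=H^{l-1}-H^{l-2}\ge0$ for $l\ge2$. Summation by parts gives
$$\sum_lH^{l-1}\eta_l=\sum_l\omega_l(\eta_l+\dots+\eta_L)\le Hd^2\sum_l\omega_l(L-l+1)=d^2S.$$
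Together with (7), this proves (6). Finally, $D'\ge d$ gives $\underline m-H^LD\ge dS$. ∎
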